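# Event-Triggered Gradient Tracking with Degree-Based Thresholds: Tight Step Sizes and Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the event-triggered DIGing algorithm of Gao, Deng, Li and Li, in which an agent broadcasts when its measurement error reaches a fixed multiple of its local disagreement. Consider smooth, strongly convex costs with common condition number $\kappa$ on a fixed, connected, undirected graph with $N$ nodes and Laplacian eigenvalue ratio $\chi$. The existing theorem needs a threshold of order at most $(N\chi)^{-2}$, and its time constant (iterations per constant-factor error reduction) is at least of order $\sqrt N\kappa^{3/2}\chi^2$. We show that the threshold can be of the order of the inverse maximum degree, and that a suitable step size then gives the time constant $O(\kappa\chi^{2/3}+\sqrt\kappa\,\chi)$. On even cycles, among guarantees that cover all errors satisfying the triggering inequalities, our threshold condition is exact and this time constant has the optimal order. We also give a variant with momentum that uses the same triggering test, with a threshold of the same order, and needs the optimal $O(\sqrt\kappa)$ gradient evaluations and $O(\sqrt{\kappa\chi})$ rounds per constant-factor reduction.**

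***Index Terms*—Distributed optimization, gradient tracking, event-triggered communication, passivity, worst-case rate.**

## I. Introduction

Estimation, learning and resource allocation over networks often require agents to minimize a sum of private costs while talking only to their neighbors. Gradient tracking, known as DIGing [2], [3], solves smooth strongly convex problems of this kind at a linear rate with a fixed step size.

When every agent transmits at every iteration, the method is well understood. For positive semidefinite mixing matrices, time constants $O(\kappa\chi)$ and $O(\kappa+\chi^2)$ follow from [4] and [5]. Tian, Chai and Xu [6] found the exact worst-case rate over mixing matrices with a given second singular value. First-order gossip methods need $\Omega(\sqrt{\kappa\chi})$ rounds per constant-factor reduction in the worst case [7], and accelerated methods attain this bound [8]–[10].

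Event triggering lets an agent stay silent while its last message remains accurate. For continuous-time consensus, Nowzari and Cortés [11] compare the error with the local disagreement, using a threshold that depends only on the degree. In optimization, the threshold usually contains an additional signal. A constant offset gives convergence to a neighborhood [12], and decaying signals give exact convergence [13], [14]. Momentum has been combined with other transmission rules in [15], [16].

The closest work is that of Gao, Deng, Li and Li [1], who run DIGing with a time-invariant, disagreement-based rule and no such signal. Their theorem gives linear convergence, but only for very small thresholds and step sizes. Their Remark 2 leaves the dependence of the threshold on the global Laplacian for future study.

The aim of this paper is to find how large these parameters can be and which rate results. The contributions are as follows.

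1. For the unchanged algorithm of [1], Theorem 1 gives an explicit threshold condition that can be checked from the maximum degree $d^*$ alone, together with an explicit step size and rate.
2. Theorem 2 shows that a variant with momentum attains the optimal complexity under the same test, with a threshold independent of $N$, $\chi$ and $\kappa$.
3. Theorem 3 gives lower bounds on even cycles. The threshold condition is exact, and the exponent $2/3$ is sharp, for the class of all errors obeying the triggering inequalities. The orders of the threshold and of the rate at a given step size are also sharp for the triggering rule itself, in the ranges stated there.

The table compares the guarantees when the costs have a common strong convexity constant. Here $\ell$ is the smoothness constant and $\gamma h$ is the threshold.

| | Threshold $\gamma h$ | Permitted step $\alpha\ell$ | Guaranteed time constant (rounds) |
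|---|---|---|---|
| [1, Theorem 1] | $O((N\chi)^{-2})$ | $O(\chi^{-2}(N\kappa)^{-1/2})$ | $\Omega(\sqrt N\kappa^{3/2}\chi^2)$ |
| Theorem 1 | $1/(32d^*)$ | $\Theta(\chi^{-2/3})$ | $O(\kappa\chi^{2/3}+\sqrt\kappa\chi)$ |
| Theorem 2 | $1/(400d^*)$ | $1/2$ | $O(\sqrt{\kappa\chi})$ |

As in [1], the results concern convergence under triggering. We do not bound the fraction of rounds in which an agent is silent.

Section II collects preliminaries, and Section III describes the algorithms. Section IV proves the upper bounds, Section V gives the worst-case examples, and Section VI concludes.

## II. Preliminaries and Background

### A. Notation

The agents' vectors in $\mathbb R^n$ are the rows of an $N\times n$ matrix, and $\|\cdot\|$ is the Frobenius norm. Let $J=\mathbf 1\mathbf 1^T/N$ and $v_\perp=(I-J)v$, and let $\bar v$ be the average row of $v$. For $\lambda\in(0,1)$ and sequences $u,v$, put
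$$\langle u,v\rangle_T=\sum_{t=0}^T\lambda^{-2t}\langle u(t),v(t)\rangle,\qquad \|v\|_T^2=\langle v,v\rangle_T .$$
In the proofs, $O(1)$ denotes a quantity bounded uniformly in $T$. If $\|v\|_T=O(1)$, then $\|v(t)\|=O(\lambda^t)$. We call $1/(1-\lambda)$ the *time constant* of this rate.

Proper rational functions of the forward shift $z$ act on sequences with zero initial state. If the poles of such a function $H$ lie in $|z|<\lambda$, then Parseval's identity and causality give $\|Hv\|_T\le\max_{|z|=\lambda}|H(z)|\,\|v\|_T$.

### B. Graph Theory

The undirected graph has $N\ge2$ nodes, neighbor sets $\mathcal N_i$ and maximum degree $d^*$. Its Laplacian $L$ has eigenvalues $0=\sigma_1\le\sigma_2\le\dots\le\sigma_N$, with $d^*\le\sigma_N\le2d^*$. For a gain $h>0$, define
$$P=hL,\quad W=I-P,\quad g=h\sigma_2,\quad\Lambda=h\sigma_N,\quad\chi=\Lambda/g .$$
The local disagreement $Q_i(v)=\sum_{j\in\mathcal N_i}\|v_j-v_i\|^2$ satisfies $h\sum_iQ_i(v)=2\|P^{1/2}v\|^2$.

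### C. DIGing Algorithm

The agents minimize $f=\frac1N\sum_if_i$ over $\mathbb R^n$. Let $x^*$ be the minimizer, and let $\nabla F(x)$ have rows $\nabla f_i(x_i)$. Starting from $y(0)=\nabla F(x(0))$, DIGing iterates
$$x(t+1)=Wx(t)-\alpha y(t),\qquad y(t+1)=Wy(t)+\nabla F(x(t+1))-\nabla F(x(t)).$$

We use two standard inequalities for a convex $\ell$-smooth function $f_i$ [17, Theorem 2.1.5]:
$$\begin{aligned}\|\nabla f_i(u)-\nabla f_i(v)\|^2&\le\ell\,\langle\nabla f_i(u)-\nabla f_i(v),u-v\rangle,\\ \|\nabla f_i(u)-\nabla f_i(v)\|^2&\le2\ell\,[f_i(u)-f_i(v)-\langle\nabla f_i(v),u-v\rangle].\end{aligned}\tag{1}$$

## III. Problem Statement and Algorithm Design

### A. Event-Triggered DIGing

Let $\tilde x=x+e^x$ and $\tilde y=y+e^y$ be the most recently broadcast values. The algorithm of [1] starts from $y(0)=\nabla F(x(0))$ and iterates
$$\begin{aligned}x(t+1)&=x(t)-P\tilde x(t)-\alpha y(t),\\ y(t+1)&=y(t)-P\tilde y(t)+\nabla F(x(t+1))-\nabla F(x(t)).\end{aligned}\tag{2}$$

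### B. The Triggering Condition

All agents broadcast at $t=0$. At $t\ge1$, agent $i$ broadcasts $(x_i(t),y_i(t))$ if
$$\|\tilde x_i(t-1)-x_i(t)\|^2\ge\gamma_1hQ_i(\tilde x(t-1))\quad\text{or}\quad\|\tilde y_i(t-1)-y_i(t)\|^2\ge\gamma_2hQ_i(\tilde y(t-1)).\tag{3}$$

Put $\gamma=\max\{\gamma_1,\gamma_2\}$. We call a trajectory of (2) *admissible* if, for some $\iota\in\{0,1\}$, all $i$ and all $t\ge1$,
$$\|e_i^x(t)\|^2\le\gamma hQ_i(\tilde x(t-\iota)),\qquad\|e_i^y(t)\|^2\le\gamma hQ_i(\tilde y(t-\iota)).\tag{4}$$
Rule (3) gives $\iota=1$. Repeating the test within a time step until no new agent fires gives $\iota=0$, which is the form used in the analysis of [1]. Extra broadcasts and smaller individual thresholds also give admissible trajectories.

### C. A Variant with Momentum

Define an averaging routine $\operatorname{Mix}(v)$ as follows. Set $\tau=\sqrt g/2$, $R=\lceil13/\sqrt g\rceil$ and $v(-1)=v(0)=v$. For $k=0,\dots,R-1$, run
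$$u(k)=v(k)+\tfrac{1-\tau}{1+\tau}\big(v(k)-v(k-1)\big),\qquad v(k+1)=u(k)-P\tilde u(k),\tag{5}$$
and return $v(R)$. All agents broadcast $u_i(0)$. For $k\ge1$, agent $i$ broadcasts $u_i(k)$ if $\|\tilde u_i(k-1)-u_i(k)\|^2\ge\gamma hQ_i(\tilde u(k-1))$, as in (3).

Starting from $w(0)=x(0)$ and $y(0)=\nabla F(w(0))$, the accelerated algorithm is
$$\begin{aligned}x(t+1)&=\operatorname{Mix}\big(w(t)-\alpha y(t)\big),\\ w(t+1)&=x(t+1)+\tfrac{1-\tau_1}{1+\tau_1}\big(x(t+1)-x(t)\big),\\ y(t+1)&=\operatorname{Mix}\big(y(t)+\nabla F(w(t+1))-\nabla F(w(t))\big).\end{aligned}\tag{6}$$
Without triggering, (5) is Nesterov-type consensus [18], and (6) follows the multi-consensus design of [10], [19].

## IV. Main Results

*Assumption 1 (Connectivity):* The graph is connected.

*Assumption 2 (Smoothness):* Every $f_i$ is $\ell$-smooth.

*Assumption 3 (Strong Convexity):* Every $f_i$ is $\mu_i$-strongly convex with $\mu_i\ge0$, and $\bar\mu=\frac1N\sum_i\mu_i>0$.

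These assumptions hold throughout. Write $\hat\mu=\max_i\mu_i$, $\kappa=\ell/\bar\mu$, $M=\alpha\operatorname{diag}(\mu_i)$, and
$$a=\alpha\ell,\qquad b=1-\Lambda/2,\qquad\theta=\sqrt{2\gamma\Lambda},\qquad m=\lambda_{\min}(P+M).$$
The conditions on the threshold and the step size are
$$\theta<b,\tag{7}$$
$$0<\alpha\ell\le\Big(\frac{b^2-\theta^2}{24}\Big)^2\frac{\Lambda}{(1+\theta^2\chi)^{2/3}},\tag{8}$$
and the rate is
$$\lambda=\sqrt{1-\rho},\qquad\rho=\min\Big\{m,\ \frac{(b-\theta)g}{6},\ \frac{b^4g^2}{36\,\alpha\ell}\Big\}.\tag{9}$$

Lemmas 2–5 assume (7)–(9). They use the constants
$$\nu=b-\theta,\qquad K=\frac2{b+\theta},\qquad c_0=\Big(\frac{\nu}{12K}\Big)^2 .$$
Thus $c_0$ is the first factor in (8), $1<K\le2/b$, $K\nu\le2$, and $1-\theta K=K\nu/2$.

*Lemma 1:* We have $m\ge\alpha\bar\mu g/(g+2\alpha\hat\mu)$.

*Proof:* Let $v\in\mathbb R^N$ and $S=v^T(P+M)v$. The triangle and Cauchy–Schwarz inequalities give
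$$\sqrt{N\alpha\bar\mu}\,|\bar v|\le\|M^{1/2}v\|+\sqrt{\alpha\hat\mu/g}\,\|P^{1/2}v\|\le\sqrt{(1+\alpha\hat\mu/g)S}.$$
Since $\|v_\perp\|^2\le S/g$, we obtain $\|v\|^2\le S(g+\alpha\hat\mu+\alpha\bar\mu)/(\alpha\bar\mu g)$. □

*Lemma 2:* Let $p\in[g,\Lambda]$ and $|z|=\lambda$. Then $|1-p|<\lambda$ and
$$\max\{p,|z-1|\}\le\lambda K\,|z-1+p|.$$

*Proof:* Put $\zeta=z/\lambda$ and $d=|\zeta-1+p|$. Since $|\zeta|=1$,
$$d^2=(1-p/2)^2|\zeta-1|^2+p^2\big(1-|\zeta-1|^2/4\big),$$
so $d\ge b|\zeta-1|$. Also $d\ge1-|1-p|\ge bp$. The last inequality gives $|1-p|\le1-bg<1-\rho\le\lambda$.

Let $\epsilon=\rho/(bg)\le\nu/(6b)$. Then $|z-\zeta|\le\rho\le\epsilon d$ and $\lambda\ge1-\epsilon$. Hence $|z-1+p|\ge(1-\epsilon)d$ and $\max\{p,|z-1|\}\le(1+\epsilon)d/b$. Finally,
$$\frac{1+\epsilon}{\lambda b(1-\epsilon)}\le\frac{1+\epsilon}{b(1-\epsilon)^2}\le\frac1{b(1-3\epsilon)}\le\frac{1}{b-\nu/2}=K.\qquad\square$$

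Define the causal operators
$$\mathcal A=P(z-W)^{-1},\quad\mathcal B=I-\mathcal A,\quad\mathcal C=P(z-W)^{-2},\quad\mathcal G=(z-1)(z-W)^{-2},\quad\mathcal D=1-z^{-1}.$$
Note that $\mathcal B=z(z-W)^{-1}\mathcal D$. Diagonalizing $P$ and applying Lemma 2 gives the following bounds on gains in $\|\cdot\|_T$. Each operator listed vanishes on the range of $J$.
$$\begin{gathered}\|\mathcal A\|\le\lambda K,\qquad\|P^{1/2}\mathcal B\|\le\lambda K\sqrt\Lambda,\qquad\|P^{1/2}z(z-W)^{-1}\|\le K/\sqrt g,\\ \|\mathcal C\|\le\lambda K^2/g,\qquad\|P^{1/2}\mathcal C\|\le\lambda K^2/\sqrt g,\qquad\|\mathcal{DC}\|\le\lambda K^2.\end{gathered}\tag{10}$$

Viewing an optimization method as a linear system in feedback with the gradient goes back to [20], and the operator $\mathcal G$ appears in [6]. The next two lemmas show that this loop is nearly passive.

*Lemma 3 (Passivity):* Let $c=Jc$ be a constant matrix, let $\psi$ be any sequence, and let $r=c-\mathcal G\psi$. Then
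$$-\langle r,\psi\rangle_T\ge\|P^{1/2}r\|_T^2-\frac1{4a}\|\psi\|_T^2-\frac\rho2\|r\|_T^2-\frac12\|c\|^2 .$$

*Proof:* Put $k=K^4(1+\rho/g^2)/2$, so that $k\ge1/2$. By (8), $K^4a\le2K^4c_0\le1/18$. By (9), $K^4a\rho/g^2\le4/9$. Thus $k\le1/(4a)$.

For an eigenvalue $p\in[g,\Lambda]$, the operator $\mathcal G$ has symbol $G=s/(s+p)^2$, where $s=z-1$. On $|z|=\lambda$ we have $\operatorname{Re}s=-(\rho+|s|^2)/2$. Since $1/G=s+2p+p^2/s$,
$$\operatorname{Re}G=|G|^2\Big(2p-\frac{p^2}2-\frac\rho2\Big)-\frac{|s|^4+p^2\rho}{2|s+p|^4}\ge p|G|^2-k .$$
Here we used $p-p^2/2\ge bg\ge\rho/2$ and Lemma 2. Apply Parseval's identity to $\psi_\perp$ truncated after time $T$. By causality,
$$-\langle r_\perp,\psi_\perp\rangle_T\ge\|P^{1/2}r\|_T^2-k\|\psi_\perp\|_T^2 .$$

On the range of $J$ we have $Jr(t+1)=Jr(t)-J\psi(t)$ and $Jr(0)=c$. Summing the increments of $\|Jr(t)\|^2$ with weights $\lambda^{-2t}$ gives
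$$-2\langle Jr,J\psi\rangle_T+\|J\psi\|_T^2\ge-\rho\|Jr\|_T^2-\|c\|^2 .$$
Add half of this inequality to the previous one. □

Let $\phi(v)=\alpha[\nabla F(\mathbf 1x^*+v)-\nabla F(\mathbf 1x^*)]$, so that $\phi(0)=0$.

*Lemma 4 (Incremental Gain):* Let $\xi=v-v'$ and $\psi=\phi(v)-\phi(v')$ for two sequences $v,v'$. Suppose that $\xi=u+r$, where $r=c-\mathcal G\psi$ and $c=Jc$ is constant. With $U=\|u\|_T+\|c\|/\sqrt a$,
$$\|\psi\|_T\le9aU,\qquad\|P^{1/2}r\|_T\le3\sqrt a\,U,\qquad\|r\|_T\le11\sqrt{a/m}\,U .$$

*Proof:* Let $\Pi=\langle\xi,\psi\rangle_T$. By (1) and strong convexity, $\|\psi\|_T^2\le a\Pi$ and $\|M^{1/2}\xi\|_T^2\le\Pi$. Since $r=\xi-u$ and $M\preceq aI$,
$$\rho\|r\|_T^2\le m\|r\|_T^2\le\|P^{1/2}r\|_T^2+\big(\sqrt\Pi+\sqrt a\|u\|_T\big)^2.\tag{11}$$
Moreover, $\Pi-\langle r,\psi\rangle_T=\langle u,\psi\rangle_T\le\sqrt{a\Pi}\,\|u\|_T$. Inserting Lemma 3 and (11) yields
$$\tfrac14\Pi+\tfrac12\|P^{1/2}r\|_T^2\le2\sqrt{a\Pi}\,U+\tfrac12aU^2 .$$
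Equivalently,
$$\big(\tfrac12\sqrt\Pi-2\sqrt aU\big)^2+\tfrac12\|P^{1/2}r\|_T^2\le\tfrac92aU^2 .$$
This gives the second bound and $\sqrt\Pi\le9\sqrt aU$, hence also the first. The third follows from (11). □

*Lemma 5:* For an admissible trajectory, let $X=\|P^{1/2}\tilde x\|_T$, $Y=\alpha\|P^{1/2}\tilde y\|_T$ and $\omega=a/\Lambda$. Then
$$X\le\theta K(1+3\sqrt\omega)X+\theta K^2\Big(\frac1{\sqrt{g\Lambda}}+\frac{3\sqrt\omega}{g}\Big)Y+O(1),\tag{12}$$
$$Y\le9a\theta K^2X+\theta K\big(1+9K^2\omega\sqrt\chi\big)Y+O(1).\tag{13}$$
If $X$ and $Y$ are $O(1)$, then so is $\|x-\mathbf 1x^*\|_T$.

*Proof:* Put $q=x-\mathbf 1x^*$, $\psi=\phi(q)$, $\eta=\alpha y$, $e=e^x$ and $\varepsilon=\alpha e^y$. Summing (4) over agents and times gives
$$E:=\lambda\|e\|_T\le\frac{\theta X}{\sqrt\Lambda}+O(1),\qquad E':=\lambda\|\varepsilon\|_T\le\frac{\theta Y}{\sqrt\Lambda}+O(1).\tag{14}$$

By (2), the difference $\eta-\psi$ satisfies
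$$(\eta-\psi)(t+1)=W(\eta-\psi)(t)-P(\psi+\varepsilon)(t).$$
Its initial value is $\eta_*=\alpha\nabla F(\mathbf 1x^*)$, and $J\eta_*=0$. Also $q(t+1)=Wq(t)-Pe(t)-\eta(t)$. Solving these two recursions gives
$$\alpha\tilde y=\mathcal B(\psi+\varepsilon)+\eta_0,\qquad q=-\mathcal Ae+\mathcal C\varepsilon+q_0+r,\qquad r=Jq(0)-\mathcal G\psi,\tag{15}$$
where $\eta_0(t)=W^t\eta_*$ and $q_0(t)=W^tq_\perp(0)-tW^{t-1}\eta_*$. Both $\|\eta_0\|_T$ and $\|q_0\|_T$ are $O(1)$ by Lemma 2.

Apply Lemma 4 with $v=q$, $v'=0$ and $u=-\mathcal Ae+\mathcal C\varepsilon+q_0$. By (10), $U\le KE+K^2E'/g+O(1)$. Since $q+e=\mathcal Be+\mathcal C\varepsilon+q_0+r$,
$$X\le K\sqrt\Lambda E+\frac{K^2E'}{\sqrt g}+3\sqrt a\Big(KE+\frac{K^2E'}g\Big)+O(1).$$
With (14) this is (12). The bound on $\|r\|_T$ in Lemma 4 proves the last assertion.

To prove (13), we split $\psi$ into a small part and a slowly varying part. Define the response to $\varepsilon$ alone by
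$$q'=\mathcal C\varepsilon-\mathcal G\psi',\qquad\psi'=\phi(q'),\qquad q'(-1)=0.$$
This determines $q'$ recursively because $\mathcal G$ is strictly causal. By linearity and time invariance,
$$q-q'=(-\mathcal Ae+q_0)+Jq(0)-\mathcal G(\psi-\psi'),\qquad\mathcal Dq'=\mathcal{DC}\varepsilon-\mathcal G\mathcal D\psi'.$$
Apply Lemma 4 to the pair $(q,q')$, and then to the pair $(q'(t),q'(t-1))$. This gives
$$\|\psi-\psi'\|_T\le9aKE+O(1),\qquad\|\mathcal D\psi'\|_T\le9aK^2E'.$$
By (15), $\alpha\tilde y=\mathcal B\varepsilon+\mathcal B(\psi-\psi')+z(z-W)^{-1}\mathcal D\psi'+\eta_0$. Hence (10) yields
$$Y\le K\sqrt\Lambda E'+9aK^2\sqrt\Lambda E+9aK^3E'/\sqrt g+O(1).$$
With (14) this is (13). □

**Theorem 1.** *Let Assumptions 1–3 and conditions (7) and (8) hold. Then every admissible trajectory of (2), and in particular the one generated by rule (3), satisfies $\|x(t)-\mathbf 1x^*\|=O(\lambda^t)$ with $\lambda$ given by (9). Condition (7) holds on every graph of maximum degree at most $d^*$ if*
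$$h<\frac1{d^*},\qquad\gamma_1,\gamma_2<\frac{(1-hd^*)^2}{4hd^*}.\tag{16}$$

*Proof:* Condition (8) reads $\omega\le c_0(1+\theta^2\chi)^{-2/3}$. Therefore
$$\omega\le c_0,\qquad\theta\omega\sqrt\chi\le c_0,\qquad\theta^2\chi\omega^{3/2}\le c_0^{3/2}.$$
It follows that $3\theta K\sqrt\omega\le\theta\nu/4\le K\nu/4$ and $9\theta K^3\omega\sqrt\chi\le K\nu^2/16\le K\nu/4$. Since $\theta K=1-K\nu/2$, the coefficient of $X$ in (12) and that of $Y$ in (13) are at most $1-K\nu/4$.

The product of the two cross coefficients is
$$9\theta^2K^4\big(\omega\sqrt\chi+3\omega^{3/2}\chi\big)\le9K^4c_0(\theta+3\sqrt{c_0})=\Big(\frac{K\nu}4\Big)^2\Big(\theta+\frac\nu{4K}\Big)<\Big(\frac{K\nu}4\Big)^2 ,$$
because $\theta+\nu=b<1$. The quantities $X$ and $Y$ are finite for each $T$, so (12) and (13) imply that both are $O(1)$. Lemma 5 then gives the rate.

Finally, $\Lambda\le2hd^*$, and (16) is equivalent to $hd^*+2\sqrt{\gamma hd^*}<1$. This implies (7). □

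*Corollary 1:* Let $h=1/(2d^*)$ and $\gamma\le1/16$. Let $\alpha\ell$ be the smaller of $g\sqrt\kappa$ and the bound in (8). Then
$$\frac1{1-\lambda}=O\Big(\kappa(1+\gamma\chi)^{2/3}+\sqrt\kappa\,\chi+\frac{\hat\mu}{\bar\mu}\chi\Big)$$
with an absolute constant. If the $\mu_i$ are equal, the last term can be omitted.

*Proof:* Here $1/2\le\Lambda\le1$, $b\ge1/2$, $\theta^2\le2\gamma\le1/8$ and $g\ge1/(2\chi)$. By (9) and Lemma 1,
$$1/\rho=O\big(\kappa/a+\hat\mu/(\bar\mu g)+a/g^2\big).$$
Substitute the chosen value of $a$ and use $1-\lambda\ge\rho/2$. □

*Remark 1.* Condition (16) removes the Laplacian from the choice of threshold. As $h\to0$ it becomes $\gamma h<1/(4d^*)$, the bound known for continuous-time consensus [11]. The step size still requires an upper bound on $\chi$.

With equal $\mu_i$ and $\gamma\le1/\chi$, Corollary 1 gives $O(\kappa+\sqrt\kappa\chi)$. In order, this is at most both of the bounds $O(\kappa\chi)$ and $O(\kappa+\chi^2)$ known without triggering [4], [5].

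*Remark 2.* The constants in (8) and (9) are not optimized, so on small networks, or for $\Lambda$ close to 2, the step-size interval stated in [1] can be longer. The proof in [1] drops the terms carrying the triggering errors between its equations (29) and (31). Nothing here relies on that proof.

We now analyze the variant with momentum, using the following identity of Nesterov's method. Suppose that $u=v+\frac{1-\tau}{1+\tau}(v-v^-)$, and put $\zeta=v-(1-\tau)v^-$ and $\zeta'=u-(1-\tau)v$. Then $\zeta'=(1-\tau)\zeta+\tau^2u$, so by convexity
$$\|\zeta'\|^2\le(1-\tau)\|\zeta\|^2+\tau^3\|u\|^2.\tag{17}$$

*Lemma 6 (Triggered Accelerated Averaging):* If $\Lambda\le1/2$ and $\gamma\le1/100$, then $\operatorname{Mix}$ preserves the average and $\|\operatorname{Mix}(v)_\perp\|\le\|v_\perp\|/15$.

*Proof:* The average is preserved because $JP=0$. Fix one scalar coordinate in an eigenspace of $P$ with eigenvalue $p\ge g$. Write $e=\tilde u-u$ and $V=v^2+\zeta^2/p$, where $v=v(k)$ and $v^-=v(k-1)$. The next values are $v^+=u-p\tilde u$ and $\zeta^+=\zeta'-p\tilde u$.

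Use (17), the bound $\tau^2\le p$, and the identity $(1+\tau)u^2-2u\zeta'=(1-\tau)[v^2-(u-v)^2]$. They give
$$V^+\le(1-\tau)V-(1-\tau)(u-v)^2-2e\zeta'-p(1-p)\tilde u^2+2pe\tilde u .$$
Substitute $\zeta'=\tau(\tilde u-e)+(1-\tau)(u-v)$ and maximize over $u-v$. Since $|p-\tau|\le\sqrt p$ and $p\le1/2$,
$$\begin{aligned}V^+&\le(1-\tau)V-p(1-p)\tilde u^2+2(p-\tau)e\tilde u+(1+\tau)e^2\\&\le(1-\tau)V-\tfrac14p\tilde u^2+6e^2 .\end{aligned}$$

Let $\mathcal V(k)$ be the sum of $V$ over all these coordinates. The triggering rule gives
$$6\|e(k+1)\|^2\le12\gamma\|P^{1/2}\tilde u(k)\|^2\le\tfrac{1-\tau}4\|P^{1/2}\tilde u(k)\|^2 .$$
Hence $\mathcal V(k)+6\|e(k)\|^2/(1-\tau)$ contracts by the factor $1-\tau$ at each step, where we set $e(R)=0$. Since $e(0)=0$ and $\mathcal V(0)\le2\|v_\perp\|^2$,
$$\|v_\perp(R)\|^2\le2\exp(-6.5)\|v_\perp\|^2\le\|v_\perp\|^2/225.\qquad\square$$

**Theorem 2.** *Let Assumptions 1–3 hold, and take $h=1/(4d^*)$, $\gamma\le1/100$, $\alpha=1/(2\ell)$ and $\tau_1=1/(2\sqrt\kappa)$. Then (6) satisfies $\|x(t)-\mathbf 1x^*\|=O(\lambda^t)$ with $\lambda^2=1-\tau_1$. Each iteration uses one gradient evaluation per agent and at most $2\lceil26\sqrt\chi\rceil$ rounds.*

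*Proof:* We have $1/4\le\Lambda\le1/2$. This gives the round count and allows Lemma 6. Translate so that $x^*=0$. The averages satisfy $\bar x(t+1)=\bar w(t)-\alpha\bar y(t)$ and $\bar y(t)=\frac1N\sum_i\nabla f_i(w_i(t))$. Define
$$B_t(v)=\frac1N\sum_i\big[f_i(v)-f_i(w_i(t))-\langle\nabla f_i(w_i(t)),v-w_i(t)\rangle\big]\ge0,\qquad\Omega_t=\frac\ell N\|w_\perp(t)\|^2 .$$
The function $f-B_t$ is affine with gradient $\bar y(t)$. Smoothness and strong convexity give
$$B_t(\bar x(t+1))\le\tfrac\alpha4\|\bar y(t)\|^2+\tfrac12\Omega_t,\qquad B_t(0)\ge\tfrac{\bar\mu}4\|\bar w(t)\|^2-\tfrac12\Omega_t.\tag{18}$$

Let $\zeta(t)=\bar x(t)-(1-\tau_1)\bar x(t-1)$, with $\bar x(-1)=\bar x(0)$, and put
$$\Phi_t=f(\bar x(t))-f(0)+\|\zeta(t)\|^2/(2\alpha).$$
Because $f-B_t$ is affine,
$$\begin{aligned}&f(\bar x(t+1))-(1-\tau_1)f(\bar x(t))-\tau_1f(0)\\&\qquad=\langle\bar y(t),\zeta(t+1)\rangle+B_t(\bar x(t+1))-(1-\tau_1)B_t(\bar x(t))-\tau_1B_t(0).\end{aligned}$$
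Apply (17) to $\zeta'=\zeta(t+1)+\alpha\bar y(t)$. Using $\tau_1^2=\alpha\bar\mu/2$, $\tau_1\le1/2$ and (18), we obtain
$$\Phi_{t+1}\le\lambda^2\Phi_t-B_t(\bar x(t+1))-\tfrac12B_t(\bar x(t))+2\Omega_t .$$
Set $S_T=\sum_{t\le T}\lambda^{-2t}[B_t(\bar x(t+1))+\frac12B_t(\bar x(t))]$. Summation gives
$$\lambda^{-2T}\Phi_{T+1}+S_T\le\Phi_0+\frac{2\ell}N\|w_\perp\|_T^2.\tag{19}$$

As in [10], the terms $B_t$ control the gradient differences $\Delta(t)=\nabla F(w(t+1))-\nabla F(w(t))$. Comparing both gradients with $\nabla F(\mathbf 1\bar x(t+1))$ and using (1) gives $\|\Delta\|_{T-1}^2\le8N\ell S_T$. Since $\lambda^2\ge1/2$, we have $1/(15\lambda)\le1/10$. Lemma 6 and (6) therefore give
$$\begin{aligned}\|y_\perp\|_T&\le\tfrac1{10}\big(\|y_\perp\|_T+\|\Delta\|_{T-1}\big)+O(1),\\ \|x_\perp\|_T&\le\tfrac1{10}\big(\|w_\perp\|_T+\alpha\|y_\perp\|_T\big)+O(1),\\ \|w_\perp\|_T&\le4\|x_\perp\|_T+O(1).\end{aligned}$$
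Consequently $\|w_\perp\|_T\le\|\Delta\|_{T-1}/(27\ell)+O(1)$, and the right side of (19) is at most $S_T/2+O(1)$. Thus $S_T$, $\lambda^{-2T}\Phi_{T+1}$ and $\|x_\perp\|_T$ are all $O(1)$. Strong convexity of $f$ completes the proof. □

*Remark 3.* The resulting $O(\sqrt\kappa)$ gradient evaluations and $O(\sqrt{\kappa\chi})$ rounds per constant-factor reduction match the lower bounds of [7], [17]. The outer argument is of a known type. The new ingredient is Lemma 6, which shows that accelerated averaging tolerates a threshold that does not shrink with the spectral gap.

## V. Worst-Case Examples

In this section the graph is a cycle with even $N\ge4$, so $\Lambda=4h$ and $g=\Lambda\sin^2(\pi/N)$. We take $0<h<1/2$, $\gamma_1=\gamma_2=\gamma$ and $0<\mu\le\ell$.

**Theorem 3.** *In each of the following cases there are $\mu$-strongly convex, $\ell$-smooth quadratic costs in dimension at most 8, and an initial point, with the stated property.*

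*(a) If $\theta\ge b$, then for every $\alpha>0$ some admissible trajectory fails to converge to $\mathbf 1x^*$.*

*(b) Let $\theta<1$, $\theta^2\chi\ge60$ and $a_0=15\Lambda(\theta^2\chi)^{-2/3}$. If $\alpha\ell\ge a_0$ and $\alpha\mu\le g^2/a_0$, then some admissible trajectory fails to converge to $\mathbf 1x^*$.*

*(c) If $\theta^2\le\chi/4$ and $\alpha\ell+2g\le1$, then any linear rate $\lambda$ of the trajectory generated by (3) satisfies $1-\lambda\le\min\{\alpha\mu,\,2g,\,4g^2/(\alpha\ell)\}$.*

*(d) If $\theta>2$ and neither $\theta/\Lambda$ nor $2/\Lambda$ is an integer, then for every sufficiently small $\alpha$ the trajectory generated by (3) is unbounded.*

*Proof:* Take $f_i(x)=\frac12x^TH_ix+l_i^Tx$ with $\sum_il_i=0$, so that $x^*=0$. The vectors $l_i$ enter (2) only through the initialization. By choosing them we can realize any $(x(0),y(0))$ with $\sum_iy_i(0)=\sum_iH_ix_i(0)$. We identify $\mathbb C^k$ with $\mathbb R^{2k}$, and the Hessians act separately on real and imaginary parts.

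For $p\in\{0,g,\Lambda\}$, consider the unit vectors
$$v_i^{0}=1,\qquad v_i^{g}=\big(\cos\tfrac{2\pi i}N,\sin\tfrac{2\pi i}N\big),\qquad v_i^{\Lambda}=(-1)^i .$$
They satisfy $Pv^p=pv^p$ and $hQ_i(v^p)=2p$. If $\alpha H_i=cI$, $x_i=\xi v_i^p$ and $\alpha y_i=\eta v_i^p$, then (2) reduces to
$$\xi^+=\xi-p\tilde\xi-\eta,\qquad\eta^+=\eta-p\tilde\eta+c(\xi^+-\xi).\tag{20}$$
For $p\ne0$, every initial pair $(\xi,\eta)$ is realizable. All agents run the same test, with relative threshold $\sqrt{2\gamma p}$. For $p\neq0$, the error-free system has the solution $\xi=z^t$ whenever
$$(z-1+p)^2+c(z-1)=0.\tag{21}$$

*(a)* Take $p=\Lambda$ and $c=\alpha\mu$. If $c>2b^2$, then (21) has a root $z<-1$, and an error-free trajectory diverges. Otherwise (20) is solved by
$$\xi=(-1)^t,\qquad\tilde\eta=\eta=(c/b)\,\xi,\qquad\tilde\xi=(2-c/b)\,\xi/\Lambda .$$
Here $0\le1-\xi/\tilde\xi<b\le\theta$, so (4) holds.

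*(b)* The hypotheses give $15g\le a_0\le\Lambda$ and $g<1$. We build two orthogonal blocks, each of which supplies the disagreement that permits the error in the other.

*The slow block* lies in $\mathbb C^3$, with $x_i=(\xi_0,\xi_1v_i^g)$ and $\alpha y_i=(\eta_0,\eta_1v_i^g)$. On the orthonormal pair $(1,0)$, $(0,v_i^g)$, let $\alpha H_i$ have the matrix
$$A=\begin{pmatrix}g&\beta\\ \beta&a_0-g\end{pmatrix},\qquad\beta^2=g(a_0-2g).$$
On the orthogonal complement let it equal $a_0I$. Since $\operatorname{tr}A=a_0$ and $\det A=g^2$, the spectrum of $\alpha H_i$ lies in $[g^2/a_0,a_0]\subseteq[\alpha\mu,\alpha\ell]$.

Choose $|z|=1$ such that $s=z-1$ satisfies $|s|^2=g^3/(a_0-g)\le g^2$. All signals in this block are $z^t$ times a constant amplitude. Take $e^x=0$, $\alpha e_i^y=(0,\varepsilon_1v_i^g)$, and
$$\xi_1=1,\qquad\xi_0=-\frac{\beta}{s+g},\qquad\eta_0=-s\xi_0,\qquad\eta_1=-(s+g).$$
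The $x$-recursion holds. We have $\eta_0=(A\xi)_0$, so the first component of the $y$-recursion and the initialization constraint also hold. The remaining equation is $g\varepsilon_1=(s+g)^2+s(A\xi)_1$. Using $s^2=-|s|^2(1+s)$, it becomes
$$g(s+g)\varepsilon_1=(s+g)^3+(a_0-g)s^2+g^2s=s\,(s^2+3gs+4g^2-g^3).$$
Since $|s+g|\ge g$, its solution satisfies $|\varepsilon_1|\le8|s|$. Hence $|\varepsilon_1|^2\le128g^3/a_0$.

*The fast block* lies in $\mathbb C$ and uses (20) with $p=\Lambda$ and $c=a_0$. Choose $|z'|=1$ such that $s'=z'-1$ has modulus $\Lambda$. All signals are $(z')^t$ times a constant amplitude. Take $e^y=0$, and let the amplitudes of $\eta$, $\xi$ and $\tilde\xi-\xi$ be
$$\eta_2=\frac{a_0\theta}{5\sqrt\chi},\qquad\xi_2=\frac{(s'+\Lambda)\eta_2}{a_0s'},\qquad e_2=-\frac{(s'+\Lambda)\xi_2+\eta_2}{\Lambda}.$$
These solve (20), and $|e_2|\le5\eta_2/a_0=\theta/\sqrt\chi$.

In the direct sum of the blocks, at all times,
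$$\gamma hQ_i(\tilde x)\ge2\gamma g|\xi_1|^2=\frac{\theta^2}\chi\ge\|e_i^x\|^2,$$
$$\gamma hQ_i(\alpha\tilde y)\ge2\gamma\Lambda\eta_2^2=\frac{\theta^4a_0^2}{25\chi}\ge\frac{128g^3}{a_0}\ge\|\alpha e_i^y\|^2 .$$
The middle inequality in the second line holds because $15^3\ge25\cdot128$. The trajectory is therefore admissible, yet $\|x_i(t)\|\ge1$ for all $t$.

*(c)* With the identical costs $\mu x^2/2$ and a common initial point, $x(t)=(1-\alpha\mu)^tx(0)$. This gives the first bound.

For the other two, take $p=g$, $c=a=\alpha\ell$, $\xi(0)=1$ and $\eta(0)=0$. The relative threshold is $\theta/\sqrt\chi\le1/2$. Hence $\tilde\xi=k_1\xi$ and $\tilde\eta=k_2\eta$ with $k_1(t),k_2(t)\in[0,2]$. For $\zeta=-\eta$, system (20) reads
$$\xi^+=(1-gk_1)\xi+\zeta,\qquad\zeta^+=(1-gk_2-a)\zeta+agk_1\xi .$$
Both variables stay nonnegative, and $V=a\xi+\zeta$ satisfies $V^+=V-gk_2\zeta$.

We claim that $\zeta\le\beta V$, where $\beta=\min\{1,2g/a\}$. This is clear if $\beta=1$. Otherwise it follows by induction from
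$$\zeta^+-\beta V^+\le(1-a)\zeta+2gV-\beta V\le(2g-a\beta)V=0 .$$
Thus $V(t)\ge a(1-2g\beta)^t$. If $\xi=O(\lambda^t)$, the first recursion gives $\zeta=O(\lambda^t)$, and so $V=O(\lambda^t)$. Therefore $1-\lambda\le2g\beta$. Use whichever of the two examples gives the smaller bound.

*(d)* Take $p=\Lambda$, $c=\alpha\mu$ and $j=\lceil\theta/\Lambda\rceil$. If both broadcast values are held for $j$ steps after an event, then $(\xi,\eta)$ is multiplied by a matrix $T_c$ that is continuous in $c$, with
$$T_0=\begin{pmatrix}1-j\Lambda&-j\big(1-(j-1)\Lambda/2\big)\\0&1-j\Lambda\end{pmatrix}.$$
This is a nontrivial Jordan block with eigenvalue below $-1$. For small $c$, the matrix $T_c$ therefore has a complex eigenvector $(1,\eta_c)$ with $\eta_c\to0$ and eigenvalue $z_c\to1-j\Lambda$.

Start from this eigenvector. For $k\le j$ we have $\eta(k)=(1-k\Lambda)\eta_c+c(\xi(k)-1)$. At $k=j$ this gives $(z_c-1+j\Lambda)\eta_c=c(z_c-1)$, so $c=o(|\eta_c|)$. Both relative errors after $k$ steps are thus $k\Lambda+o(1)$, and the first event occurs exactly at $k=j$. The test is homogeneous, so this pattern repeats, with growth factor $|z_c|>1$. □

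*Corollary 2:* On even cycles with $h=1/4$ and $\gamma\le1/16$, consider all $\mu$-strongly convex, $\ell$-smooth costs and all admissible trajectories, and let $\kappa=\ell/\mu$. The best time constant that any choice of $\alpha$ guarantees is
$$\Theta\big(\kappa(1+\gamma\chi)^{2/3}+\sqrt\kappa\,\chi\big).$$

*Proof:* The upper bound is Corollary 1. For the lower bound, suppose that $\alpha$ guarantees a rate $\lambda<1$. Error-free trajectories are admissible. Identical costs with a common initial point give $1-\lambda\le\alpha\mu$ and $\alpha\ell<2$.

For $p=g$ and $c=\alpha\ell$, equation (21) has a root $z=1-u$ with $0<u<g$ and $\alpha\ell u=(g-u)^2$. Hence $1-\lambda\le g^2/(\alpha\ell)$. Since $g=1/\chi$, these bounds give $1/(1-\lambda)\ge\max\{\kappa/2,\sqrt\kappa\chi\}$.

If $\theta^2\chi=2\gamma\chi\ge60$, Theorem 3(b) forces $\alpha\ell<a_0$ or $\alpha\mu>g^2/a_0$. In either case $1-\lambda<a_0/\kappa$, which supplies the factor $(\gamma\chi)^{2/3}$. □

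*Remark 4.* Parts (c) and (d) concern rule (3) itself. For equal $\mu_i$ and $b-\theta$ bounded away from zero, part (c) matches the rate (9) up to a constant. Part (d) places divergence at $\gamma h>1/d^*$, which is four times the limit of (16) as $h\to0$.

Parts (a) and (b) show that no argument based only on (4) can weaken (7) or, for large $\kappa$, improve the order of (8) in $\theta^2\chi$. They do not show that rule (3) actually generates the errors used.

## VI. Conclusion

For smooth strongly convex costs on a connected undirected graph, event-triggered DIGing converges linearly with thresholds chosen from the maximum degree. Such thresholds limit the guaranteed step size to order $\chi^{-2/3}/\ell$. On even cycles the resulting time constant is tight over all errors allowed by the triggering inequalities. With momentum, the same test is compatible with the optimal gradient and round complexities. It remains open whether the errors actually produced by rule (3) permit a larger step size, and how many broadcasts the rule saves.

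## References

[1] L. Gao, S. Deng, H. Li, and C. Li, "An event-triggered approach for gradient tracking in consensus-based distributed optimization," *IEEE Trans. Netw. Sci. Eng.*, 2022, doi: 10.1109/TNSE.2021.3122927.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[3] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[4] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," in *Proc. NeurIPS*, 2021.

[5] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed, "Decentralized proximal gradient algorithms with linear convergence rates," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[6] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

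[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[8] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," in *Proc. NeurIPS*, 2020.

[9] Z. Song, L. Shi, S. Pu, and M. Yan, "Optimal gradient tracking for decentralized optimization," *Math. Program.*, vol. 207, 2024.

[10] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," *J. Mach. Learn. Res.*, vol. 25, 2024.

[11] C. Nowzari and J. Cortés, "Distributed event-triggered coordination for average consensus on weight-balanced digraphs," *Automatica*, vol. 68, 2016.

[12] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

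[13] C. Liu, H. Li, and Y. Shi, "Resource-aware exact decentralized optimization using event-triggered broadcasting," arXiv:1907.10179, 2019.

[14] G. Carnevale, I. Notarnicola, L. Marconi, and G. Notarstefano, "Triggered gradient tracking for asynchronous distributed optimization," *Automatica*, vol. 147, 2023.

[15] A. Wang, X. Tan, and H. Nan, "ET-DMGing: Event-triggered distributed momentum-gradient tracking optimization algorithm for multi-agent systems," *Kybernetika*, vol. 61, 2025.

[16] Y. Liu, Y. Sun, and W. Yin, "Decentralized learning with lazy and approximate dual gradients," arXiv:2008.01748, 2020.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] A. Olshevsky, "Linear time average consensus and distributed optimization on fixed graphs," *SIAM J. Control Optim.*, vol. 55, 2017.

[19] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," *J. Mach. Learn. Res.*, vol. 24, 2023.

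[20] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.
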